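# Global Minimization of a Generalized Convex Multiplicative Function of Low Nonconvex Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper deals with minimizing a positive function built from $m$ convex factors with values in $[1,R]$, such as a sum of any number of products of bounded degree. We assume that the function becomes convex once $r$ given linear forms of the factors are fixed, and that its first two derivatives in the factors satisfy relative bounds with a constant $\kappa$. It is shown that relative error $\epsilon$ is reached by solving $O((\ln R/\sqrt\epsilon)^r)$ convex programs. The implied constant depends only on $r,m,\kappa$ and is polynomial in $m,\kappa$ for fixed $r$. The number of products does not enter. For $m=r$ the problem is equivalent to one concave minimization problem in $r+1$ variables. For fixed $r$, the dependence on $R$ and $\epsilon$ is optimal among deterministic methods that access the feasible set through convex minimization.

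**Key words.** Global optimization, convex multiplicative function, partial convexity, concave minimization, oracle complexity.

## 1. Introduction

In this paper, we bound the number of convex programs needed to solve the *generalized convex multiplicative programming problem*

$$
\left|\begin{array}{ll}\text{minimize} & g(x)+\sum_{i=1}^p f_i(x)g_i(x)\\ \text{subject to} & x\in X,\end{array}\right. \tag{1.1}
$$

and its analogues of higher degree. Here $X\subset\mathbb R^n$ is compact and convex, all functions are convex, and the factors are positive on $X$. The problem is NP-hard even for one product of affine functions [13]. Konno, Kuno and Yajima [9] reduced it to a concave minimization in $2p$ variables and proved that an outer approximation method terminates for every positive tolerance. They gave no bound on the work, which grew rapidly with $p$ in their experiments.

We replace $p$ by the number $r$ of quantities that must be fixed to make the objective convex. A typical case is

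$$
f(x)=g(x)+\sum_{i=1}^p g_i(x)\prod_{j=1}^r f_j(x)^{\alpha_{ij}},\qquad \alpha_{ij}\ge0,\quad \sum_j\alpha_{ij}\le\kappa, \tag{1.2}
$$

where $\kappa\ge1$, $R\ge2$, and the convex functions satisfy $g\ge0$, $g_i>0$ and $1\le f_j\le R$ on $X$. We reduce the minimization of (1.2) to a concave program in $r+1$ variables, and we reach relative error $\epsilon\in(0,1]$ with at most

$$
\bigl(42\,\kappa\sqrt{r/\epsilon}\,\ln R\bigr)^r \tag{1.3}
$$

convex programs, whatever $p$ and $n$ are. The main result, Theorem 3.3, is more general: the $r$ fixed quantities may be given linear forms, with coefficients of either sign, in any number $m$ of factors.

Later algorithms for (1.1) and for products of several factors include [7, 16, 19]; the iteration bound in [19] is of order $\epsilon^{-p}$ for a product of $p$ affine factors. The closest results with guarantees fall into three groups.

* The approximation schemes of [4, 6, 14] give relative error, but need a fixed number of factors or of linear forms on which the objective depends.
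* Vavasis [18] obtained the order $\epsilon^{-r/2}$ for quadratic programs with $r$ negative eigenvalues, and Del Pia [3] gave a scheme for this class in the Turing model. Their error is relative to the range of the objective, and they use a decomposition into a convex function and $r$ negative squares. Such a decomposition of (1.2) can need $p$ squares when $r=1$ (Section 3.4).
* Partial convexity is a classical basis for decomposition [2, 5, 10]. However, bounds obtained by subdividing only the $r$ complicating variables are in general accurate only to first order [8]. For (1.2), a grid on the values of $f_1,\dots,f_r$ has order $\epsilon^{-r}$.

To our knowledge, the exponent $r/2$ under partial convexity is new for general objectives such as (1.2), as is a bound polynomial in $m$ for objectives of arbitrary degree. For $p$ unrelated products we have $r=p$. In that case a bound of the order (1.3) also follows from a geometric grid on the parameters of [9], and we claim no novelty for it.

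The tools are known. The transformation in Section 2 is the double envelope of Lasry and Lions [11], applied to some of the variables, and its convexity is an instance of partial conjugation of saddle functions [17, Section 33]. Lemma 3.1 uses a basis of maximum volume, as for the barycentric spanners of [1]. The lower bounds combine a resisting oracle [15] with a midpoint argument in the spirit of [12]. We count exactly solved convex programs and make no claim about bit complexity.

The paper is arranged as follows. Section 2 derives the concave master problem. Section 3 gives the algorithm and its complexity, Section 4 proves lower bounds, and Section 5 treats polynomial and fractional objectives.

## 2. Reduction to a Concave Program in $r+1$ Variables

We work with the problem

$$
(\mathrm P)\left|\begin{array}{ll}\text{minimize} & \Phi(y,x)\\ \text{subject to} & (y,x)\in Z,\end{array}\right. \tag{2.1}
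$$

where $R\ge2$ and $Z\subset[1,R]^m\times X$ is nonempty, compact and convex. The function $\Phi:(0,\infty)^m\times X\to(0,\infty)$ is continuous, and twice continuously differentiable in $y$. Its minimum on $Z$ is denoted by $f^*$. We write $|\cdot|$ for the Euclidean norm and $\|d\|_y=\max_j|d_j|/y_j$. Two assumptions are made.

**(A)** A matrix $B\in\mathbb R^{r\times m}$ of rank $r\ge1$ is given such that $\Phi$ is convex on every slice $\{(y,x)\mid y>0,\ x\in X,\ By=\text{const}\}$.

**(B)** A number $\kappa\ge1$ is given such that, for all $y>0$, $x\in X$ and $d\in\mathbb R^m$,

$$
|\nabla_y\Phi\cdot d|\le\kappa\,\Phi\,\|d\|_y,\qquad d^\top\nabla_y^2\Phi\,d\le\kappa^2\,\Phi\,\|d\|_y^2. \tag{2.2}
$$

Integrating the first inequality along the path $y_j^{1-\theta}(y_j')^\theta$, $0\le\theta\le1$, gives

$$
\Phi(y',x)\le\Phi(y,x)\exp\Bigl(\kappa\max_j|\ln(y_j'/y_j)|\Bigr). \tag{2.3}
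$$

Let us see that (1.2) is of this form. Take $m=r$, let $B$ be the identity, and put

$$
\Phi(y,x)=g(x)+\sum_i g_i(x)\prod_j y_j^{\alpha_{ij}},\qquad Z=\{(y,x)\mid x\in X,\ f_j(x)\le y_j\le R\ \ \forall j\}. \tag{2.4}
$$

Since $\Phi$ is nondecreasing in $y$, we have $f(x)\le\Phi(y,x)$ on $Z$, and the two optimal values agree. Assumption (A) is clear. With $\delta_j=d_j/y_j$, the first and second derivatives of a monomial $y^\alpha$ in the direction $d$ are

$$
y^\alpha\sum_j\alpha_j\delta_j\qquad\text{and}\qquad y^\alpha\Bigl[\Bigl(\sum_j\alpha_j\delta_j\Bigr)^2-\sum_j\alpha_j\delta_j^2\Bigr].
$$

Thus the monomial satisfies (2.2). These inequalities are preserved by nonnegative combinations, so (B) holds.

Other positive ranges of the $f_j$ are handled by rescaling. If $g$ takes negative values, we subtract $\min_Xg$, and the error is then measured relative to $f^*-\min_Xg$.

The reduction is carried out for a problem in the normal form

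$$
(\mathrm Q)\left|\begin{array}{ll}\text{minimize} & \Psi(t,w)\\ \text{subject to} & (t,w)\in Y.\end{array}\right. \tag{2.5}
$$

Here $T\subset\mathbb R^r$ is a compact box, $W$ is compact and convex, and $Y\subset T\times W$ is nonempty, compact and convex. The function $\Psi$ is continuous on $T\times W$, convex in $w$ and twice continuously differentiable in $t$, with $\nabla_t^2\Psi\preceq cI$ for some $c>0$. When $m=r$, problem (P) is already of this form, with $T=[1,R]^r$, $W=X$ and $c=\kappa^2\max_{T\times X}\Phi$.

We introduce an auxiliary vector $v\in\mathbb R^r$ and the continuous functions

$$
M(v,w)=\max_{\tau\in T}\Bigl\{\Psi(\tau,w)-\frac c2|\tau-v|^2\Bigr\},\qquad H(t,w,v)=M(v,w)+\frac c2|t-v|^2. \tag{2.6}
$$

THEOREM 2.1. *For all $(t,w)\in T\times W$ and $v\in\mathbb R^r$ we have $H(t,w,v)\ge\Psi(t,w)$. Equality holds at*

$$
v=t-\nabla_t\Psi(t,w)/c. \tag{2.7}
$$

*Proof.* The inequality follows by taking $\tau=t$ in (2.6). The function maximized in (2.6) is concave in $\tau$, because $\nabla_t^2\Psi\preceq cI$. Under (2.7) its gradient vanishes at $\tau=t$, so the maximum is attained there. □

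For $s\in\mathbb R^r$, consider the subproblem

$$
(\mathrm Q(s))\left|\begin{array}{ll}\text{minimize} & H(t,w,v)+\dfrac c2|v-s|^2\\ \text{subject to} & (t,w)\in Y,\quad v\in\mathbb R^r.\end{array}\right. \tag{2.8}
$$

LEMMA 2.2. *$(\mathrm Q(s))$ is a convex program and has an optimal solution.*

*Proof.* We have

$$
M(v,w)+\frac c2|v|^2=\max_{\tau\in T}\Bigl\{\Psi(\tau,w)+c\,\tau\cdot v-\frac c2|\tau|^2\Bigr\}, \tag{2.9}
$$

a maximum of convex functions of $(v,w)$. The objective of (2.8) is the sum of (2.9), the convex function $\frac c2|t-v|^2$ and an affine function. By Theorem 2.1 it is at least $\min_Y\Psi+\frac c2|v-s|^2$. Hence its level sets are compact. □

Let $(t(s),w(s),v(s))$ solve $(\mathrm Q(s))$, and write the optimal value as $G(s)+\frac c2|s|^2$. The master problem is

$$
(\mathrm{MP})\left|\begin{array}{ll}\text{minimize} & G(s)+c\,\xi\\ \text{subject to} & \frac12|s|^2\le\xi,\quad (s,\xi)\in\mathbb R^{r+1}.\end{array}\right. \tag{2.10}
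$$

THEOREM 2.3. *$G$ is concave. Let $(t^*,w^*)$ solve (Q), with value $\Psi^*$, and let $v^*$ be the corresponding vector (2.7). Then, for every $s$,*

$$
\Psi^*\le\Psi(t(s),w(s))\le G(s)+\frac c2|s|^2\le\Psi^*+\frac c2|s-v^*|^2. \tag{2.11}
$$

*In particular, (MP) has optimal value $\Psi^*$, and $(t(s),w(s))$ solves (Q) whenever $(s,\xi)$ solves (MP).*

*Proof.* $G(s)$ is the minimum of $H+\frac c2|v|^2-c\,s\cdot v$ over a set independent of $s$. It is therefore a minimum of affine functions of $s$, and so concave.

The first inequality in (2.11) holds by feasibility, and the second by Theorem 2.1. The third follows by inserting $(t^*,w^*,v^*)$ into (2.8) and using the equality case of Theorem 2.1. Taking $s=v^*$ gives the last assertion. □

The error in (2.11) is quadratic in $s-v^*$, although the constraints may couple $t$ and $w$ arbitrarily. This comes from searching over $t-\nabla_t\Psi/c$ instead of $t$.

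## 3. A Covering Method for the Master Problems

Two difficulties remain. For $m>r$, problem (P) is not in normal form. Also, a single constant $c$ may be much larger than $f^*$, which spoils the relative error. We remove both by covering $Z$ with cells.

### 3.1. CELLS

Put $\gamma=1/(4\kappa)$. A *cell* $C=(I,a,b)$ consists of

* a set $I$ of $r$ indices for which the column submatrix $B_I$ is nonsingular;
* numbers $a_i\in[1,R]$, $i\in I$, that are integer powers of $1+\gamma$;
* integers $b_i$, $i\in I$, with $|b_i|\le\lceil5\kappa(m-r)\rceil$.

Let $J$ be the complement of $I$, and let $\beta=B_I^{-1}B_J$, with rows indexed by $I$. Define

$$
w=(y_J,x),\qquad \sigma_i(w)=\frac{(\beta y_J)_i}{a_i}-\gamma b_i,\qquad t_i=\frac{y_i}{a_i}+\sigma_i(w)\quad(i\in I). \tag{3.1}
$$

The map $(y,x)\mapsto(t,w)$ is an affine bijection, whose inverse is given by $y_i=a_i(t_i-\sigma_i(w))$. We say that $C$ *contains* $(y,x)$ if

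$$
1\le y_i/a_i\le1+\gamma,\qquad 0\le\sigma_i(w)\le\gamma\qquad(i\in I). \tag{3.2}
$$

For $m=r$ we have $\sigma=0$, and the cells are boxes.

LEMMA 3.1. *Every point of $Z$ is contained in a cell. The number of cells is at most*

$$
\binom mr\bigl[7\kappa\,(1+12\kappa(m-r))\ln R\bigr]^r. \tag{3.3}
$$

*Proof.* Given $(y,x)\in Z$, choose $I$ to maximize $|\det B_I|\prod_{i\in I}y_i$. The maximum is positive since $B$ has rank $r$. By Cramer's rule,

$$|\beta_{ij}|=|\det B_{(I\setminus\{i\})\cup\{j\}}|\,/\,|\det B_I|.$$

Maximality therefore gives $|\beta_{ij}|y_j\le y_i$ for $i\in I$, $j\in J$.

Let $a_i$ be the largest power of $1+\gamma$ not exceeding $y_i$, and let $b_i=\lfloor(\beta y_J)_i/(\gamma a_i)\rfloor$. Then (3.2) holds. The integer $b_i$ is admissible, because

$$
\frac{|(\beta y_J)_i|}{\gamma a_i}\le(m-r)\frac{1+\gamma}\gamma\le5\kappa(m-r).
$$

Since $\ln(1+\gamma)\ge\gamma/(1+\gamma)\ge1/(5\kappa)$, each $a_i$ has at most $1+5\kappa\ln R\le7\kappa\ln R$ possible values. Each $b_i$ has at most $1+12\kappa(m-r)$. □

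For a cell $C$, let $\Psi_C$ be the function $\Phi$ in the coordinates $(t,w)$, and let $Z_C$ be the set of points of $Z$ contained in $C$, in the same coordinates. Put

$$
T=[1,1+2\gamma]^r,\qquad W_C=\{w\in[1,R]^J\times X\mid 0\le\sigma_i(w)\le\gamma\ \ \forall i\in I\}.
$$

Then $Z_C$ is a compact convex subset of $T\times W_C$.

LEMMA 3.2. *$\Psi_C$ is defined on all of $T\times W_C$ and is convex in $w$. For $t,t'\in T$ and $w\in W_C$,*

$$
\Psi_C(t',w)\le e\,\Psi_C(t,w),\qquad \Bigl|\frac{\partial\Psi_C}{\partial t_i}\Bigr|\le\frac43\kappa\Psi_C,\qquad \nabla_t^2\Psi_C\preceq\frac{16}9\kappa^2\Psi_C\,I. \tag{3.4}
$$

*Proof.* On $T\times W_C$ we have $y_i/a_i=t_i-\sigma_i(w)\in[1-\gamma,1+2\gamma]$ for $i\in I$, so $y>0$. Moreover,

$$
By=B_I(y_I+\beta y_J),\qquad (y_I+\beta y_J)_i=a_i(t_i+\gamma b_i).
$$

Fixing $t$ thus fixes $By$, and convexity in $w$ follows from (A).

Changing $t$ with $w$ fixed moves only $y_I$. As $\gamma\le1/4$, we have $\ln\frac{1+2\gamma}{1-\gamma}\le\frac{3\gamma}{1-\gamma}\le1/\kappa$, and (2.3) gives the first inequality. A direction $\Delta$ in $t$ corresponds to the direction $d$ with $d_i=a_i\Delta_i$ on $I$ and $d_J=0$. It satisfies $\|d\|_y\le\frac43\max_i|\Delta_i|$, so the other two inequalities follow from (2.2). □

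### 3.2. ALGORITHM

Let $\epsilon\in(0,1]$ be the tolerance, and let $\mathbf 1=(1,\dots,1)\in T$. Infeasible subproblems are skipped.

ALGORITHM CM

*Step 0.* Let $N=\lceil4\sqrt{r/\epsilon}\,\rceil$. Divide $[1-\gamma,1+3\gamma]^r$ into $N^r$ equal cubes, and let $S$ be the set of their centers.

*Step 1.* For every cell $C$, minimize $\Psi_C(\mathbf 1,w)$ subject to $(t,w)\in Z_C$. Let $U$ be the least value of $\Phi$ at the points of $Z$ so obtained. Put $c=16\kappa^2U$.

*Step 2.* For every cell $C$ and every $s\in S$, solve $(\mathrm Q(s))$ with

$$
\Psi=\Psi_C,\qquad W=\{w\in W_C\mid\Psi_C(\mathbf 1,w)\le3U\},\qquad Y=Z_C\cap(T\times W).
$$

*Step 3.* Return the point of $Z$ with the least value of $\Phi$ among those found. □

THEOREM 3.3. *Under (A) and (B), Algorithm CM returns $(\hat y,\hat x)\in Z$ with $\Phi(\hat y,\hat x)\le(1+\epsilon)f^*$. The number of convex programs it solves is at most*

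$$
\binom mr\Bigl[42\,\kappa\,(1+12\kappa(m-r))\sqrt{r/\epsilon}\,\ln R\Bigr]^r. \tag{3.5}
$$

*Proof.* The programs in Step 1 and the sets $W$ in Step 2 are convex by Lemma 3.2. On $T\times W$, (3.4) gives $\Psi_C\le3eU<9U$, and hence $\nabla_t^2\Psi_C\preceq cI$. Thus the hypotheses of Section 2 hold for every cell with $Y\neq\emptyset$, and the programs in Step 2 are convex by Lemma 2.2.

By Lemma 3.1, some cell $C$ contains an optimal solution of (P). Let $(t^*,w^*)$ be its coordinates, and let $(t',w')$ be the point found for $C$ in Step 1. By (3.4),

$$
f^*\le U\le\Psi_C(t',w')\le e\,\Psi_C(\mathbf 1,w')\le e\,\Psi_C(\mathbf 1,w^*)\le e^2f^*. \tag{3.6}
$$

Also $\Psi_C(\mathbf 1,w^*)\le ef^*\le3U$. Hence $(t^*,w^*)\in Y$, and it solves (Q) for this cell with value $f^*$.

Let $v^*=t^*-\nabla_t\Psi_C(t^*,w^*)/c$. Again by (3.4),

$$
|v_i^*-t_i^*|\le\frac{\frac43\kappa f^*}{16\kappa^2U}\le\frac1{12\kappa}<\gamma .
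$$

So $v^*$ lies in the box of Step 0, whose side is $4\gamma=1/\kappa$. Some $s\in S$ therefore satisfies $|s-v^*|^2\le r/(2\kappa N)^2$. For this $s$, (2.11) and (3.6) yield

$$
\Psi_C(t(s),w(s))-f^*\le\frac c2\cdot\frac r{4\kappa^2N^2}=\frac{2rU}{N^2}\le\frac{\epsilon U}8\le\frac{e^2}8\,\epsilon f^*<\epsilon f^*.
$$

Each cell requires $1+N^r\le(N+1)^r\le(6\sqrt{r/\epsilon})^r$ convex programs. Multiplying by (3.3) gives (3.5). □

Applying the theorem to (2.4), where $m=r$, we obtain the bound announced in Section 1.

COROLLARY 3.4. *Under the conditions stated with (1.2), a point $\hat x\in X$ with $f(\hat x)\le(1+\epsilon)\min_Xf$ is found by solving at most $(42\kappa\sqrt{r/\epsilon}\,\ln R)^r$ convex programs.*

### 3.3. SOLUTION OF THE SUBPROBLEM

No global optimization is hidden in $(\mathrm Q(s))$. Evaluating $M(v,w)$ amounts to maximizing a smooth concave function over an $r$-dimensional box. The constraint $\Psi_C(\mathbf 1,w)\le3U$ in Step 2 is there to guarantee this concavity at every feasible point.

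If $\tau$ is a maximizer and $\omega$ is a subgradient of $\Psi(\tau,\cdot)$ at $w$, then $(c\tau,\omega)$ is a subgradient of (2.9) at $(v,w)$. Cutting plane methods for convex programs therefore apply.

When $\Psi$ is affine in $t$, as for (1.1), the maximizer is explicit. It is the projection of $v+\nabla_t\Psi/c$ onto $T$.

### 3.4. EXAMPLES

For one product $\Psi(t,w)=tw$, with the bounds on $\tau$ ignored, we have $M(v,w)=vw+w^2/(2c)$. Eliminating $v$ from (2.8) leaves

$$tw+\frac c4\Bigl(t-\frac wc-s\Bigr)^2,$$

which is the usual convex majorant obtained from a difference of squares.

Next consider

$$
f(x)=\sum_{i=1}^p u(x)^i\,g_i(x), \tag{3.7}
$$

where $u$ and the $g_i$ are convex, $1\le u\le R$ and $g_i>0$. This is an instance of (1.1), for which the master problem of [9] has $2p$ variables. Here $r=1$ and $\kappa=p$. Thus (MP) has two variables, and $42p\ln R/\sqrt\epsilon$ convex programs suffice.

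This bound cannot be obtained by convexifying $\Psi(t,w)=\sum_it^iw_i$ with a few squares. Suppose that $\Psi+|L(t,w)|^2$ is convex on an open box, where $L$ is linear of rank less than $p$. Then $\ker L$ has dimension at least two and contains a vector $(0,d)\ne0$. The Hessian of the sum is positive semidefinite and its quadratic form vanishes at $(0,d)$, so it annihilates this vector. Its first row gives $\sum_i i\,t^{i-1}d_i=0$ on an interval, whence $d=0$, a contradiction. So at least $p$ squares are needed in the variables $(t,w)$, whereas one suffices after the transformation (2.6).

## 4. Lower Bounds

We now examine the sharpness of Theorem 3.3 in the following model. The function $\Phi$ is known and the set $Z$ is not. A *query* is a lower semicontinuous convex function $\theta$ of $(y,x)$ with values in $\mathbb R\cup\{+\infty\}$. The answer is some minimizer of $\theta$ on $Z$, or the information that $\theta=+\infty$ on $Z$. A method may choose its queries adaptively, and it must return a point of $Z$ with value at most $(1+\epsilon)f^*$.

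Each convex program of Algorithm CM is one such query, after $v$ has been minimized out.

LEMMA 4.1. *Let $z^1,\dots,z^K\in[1,R]^m\times X$, $K\ge2$. Suppose that*

$$
\Phi\Bigl(\sum_k\lambda_kz^k\Bigr)>(1+\epsilon)\max_k\Phi(z^k) \tag{4.1}
$$

*whenever $0\le\lambda_k\le\frac12$ and $\sum_k\lambda_k=1$. Then every deterministic method needs at least $K$ queries on some polytope $Z$.*

*Proof.* Let $Z_0$ be the convex hull of the midpoints $(z^k+z^l)/2$, $k\ne l$, and let $Z_k$ be the convex hull of $Z_0$ and $z^k$. Run the method on $Z_0$.

For a query $\theta$, the set $D=\{z\mid\theta(z)<\min_{Z_0}\theta\}$ is convex and disjoint from $Z_0$. It meets at most one $Z_k$. Indeed, suppose that it contains $(1-\mu)z+\mu z^k$ and $(1-\nu)z'+\nu z^l$, where $z,z'\in Z_0$ and $k\ne l$. Then $\mu,\nu>0$. The combination of these two points with weights $\nu/(\mu+\nu)$ and $\mu/(\mu+\nu)$ lies in $D$. It is also a convex combination of $z$, $z'$ and $(z^k+z^l)/2$, so it lies in $Z_0$, which is impossible.

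If fewer than $K$ queries are made, some $Z_k$ meets none of the sets $D$. All the answers are then valid for $Z_k$ as well, and the method returns the same point on $Z_k$. This point lies in $Z_0$, so by (4.1) its value exceeds $(1+\epsilon)\Phi(z^k)$. The method therefore fails on $Z_k$. □

THEOREM 4.2. *Let $\epsilon\in(0,1]$. The following numbers of queries are necessary for deterministic methods.*

*(a) At least $\bigl(\ln R/(3\sqrt{r\epsilon})\bigr)^r$ for $\Phi=\sum_{i=1}^ry_ix_i$ and $X=[1,R]^r$. Here $m=r$ and $\kappa=1$.*

*(b) At least $(13\epsilon)^{-r}$ for some smooth $\Phi$, with $m=r$ and $R=2$, that satisfies (A) and the first inequality of (2.2) with $\kappa=2\sqrt r$.*

*(c) At least $(2m/r)^{r/2}$ for some $\Phi$ satisfying (A) and (B) with $\kappa=2$ and $R=13m^3$, provided that $r$ is even and $2m/r$ is an integer not less than 2.*

*Proof.* One query is always needed to find a point of $Z$, so we may assume that the bound in question exceeds one. For weights as in Lemma 4.1, note that

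$$\sum_{k\ne l}\lambda_k\lambda_l=1-\sum_k\lambda_k^2\ge\frac12 .$$

(a) Let $h=3\sqrt{r\epsilon}$. For each $s\in[0,\ln R]^r$ whose coordinates are multiples of $h$, let $z^s$ have coordinates $y_i=e^{s_i}$ and $x_i=Re^{-s_i}$. There are at least $(\ln R/h)^r$ such points, and $\Phi(z^s)=rR$. Since $\cosh u\ge1+u^2/2$,

$$
\Phi\Bigl(\sum_s\lambda_sz^s\Bigr)=R\sum_{s,s'}\lambda_s\lambda_{s'}\sum_i\cosh(s_i-s_i')\ge R\Bigl(r+\frac{h^2}4\Bigr)>(1+\epsilon)rR .
$$

(b) Let $y^1,\dots,y^K$ be a grid of spacing $13\epsilon$ in $[1,2]^r$ with $K\ge(13\epsilon)^{-r}$. Let $X$ be the unit simplex in $\mathbb R^K$, and put

$$
\Phi(y,x)=\sum_kh_k(y)x_k,\qquad h_k(y)=1+\sqrt{\epsilon^2+|y-y^k|^2}.
$$

Assumption (A) is clear. The first inequality of (2.2) follows from $|\nabla h_k|\le1$ and $|d|\le|y|\,\|d\|_y\le2\sqrt r\,h_k(y)\|d\|_y$.

Let $z^k$ consist of $y^k$ and the $k$th unit vector, so that $\Phi(z^k)=1+\epsilon$. At most one grid point is at distance less than $13\epsilon/2$ from $\sum_k\lambda_ky^k$, and its weight is at most $\frac12$. Hence

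$$\Phi\Bigl(\sum_k\lambda_kz^k\Bigr)\ge1+\frac{13\epsilon}4>(1+\epsilon)^2 .$$

(c) Let $q=r/2$ and $\ell=m/q$. Take $X$ to be a single point, and put

$$
\Phi(y)=\sum_{h=1}^q\sum_{i,j=1}^\ell(i-j)^2y_{hi}y_{hj}.
$$

This function is affine once the $r$ forms $\sum_iy_{hi}$ and $\sum_ii\,y_{hi}$ are fixed, and it satisfies (B) with $\kappa=2$.

For $\alpha\in\{1,\dots,\ell\}^q$, let $z^\alpha$ have the entry $R$ in the positions $(h,\alpha_h)$ and the entry 1 elsewhere. Then $\Phi(z^\alpha)\le q\ell^2(\ell^2+2\ell R)\le3m^3R$, while

$$
\Phi\Bigl(\sum_\alpha\lambda_\alpha z^\alpha\Bigr)\ge R^2\sum_{\alpha,\alpha'}\lambda_\alpha\lambda_{\alpha'}|\alpha-\alpha'|^2\ge\frac{R^2}2>6m^3R .
$$

In each case Lemma 4.1 applies. □

The instances in (a) are problems (1.1) with $p=r$. For $m=r$ and $\kappa=1$, the worst-case number of queries is therefore $\Theta((\ln R/\sqrt\epsilon)^r)$ for every fixed $r$. Part (b) shows that the second-order condition in (B) is needed to halve the exponent. Part (c) shows that a factor $m^{\Omega(r)}$ is unavoidable when $B$ is arbitrary. We have not determined the exact exponent of $m$.

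## 5. Further Classes of Problems

Consider first a sum of products with an arbitrary pattern,

$$
f(x)=g(x)+\varphi(f_1(x),\dots,f_m(x)), \tag{5.1}
$$

where $g\ge0$ and $1\le f_j\le R$ on $X$, these functions are convex, and $\varphi$ is a polynomial of degree $k\ge1$ with nonnegative coefficients.

COROLLARY 5.1. *Suppose that a matrix $B\in\mathbb R^{r\times m}$ of rank $r\ge1$ is given such that $\varphi$ is convex on every set $\{y>0\mid By=\mathrm{const}\}$. Then (5.1) can be minimized over $X$ within a factor $1+\epsilon$ by solving a number of convex programs bounded by (3.5) with $\kappa=k$. For fixed $r$ this bound is $O\bigl((k^2m^2\ln R/\sqrt\epsilon)^r\bigr)$.*

*Proof.* Take $\Phi(y,x)=g(x)+\varphi(y)$ and $Z$ as in (2.4). The function $\Phi$ is positive and nondecreasing in $y$. Assumption (A) holds by hypothesis, and (B) holds by the computation for monomials in Section 2. Apply Theorem 3.3. □

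For a quadratic form $\varphi$, the eigenvectors belonging to its negative eigenvalues can serve as the rows of $B$. For a cubic example, let

$$
\varphi(y)=\sum\bigl[(i-j)^2+(j-l)^2+(l-i)^2-1\bigr]y_iy_jy_l,
$$

summed over all ordered triples in $\{1,\dots,m\}^3$ whose entries are not all equal. Every coefficient is positive. With $\mu_h=\sum_ii^hy_i$ we have

$$
\varphi(y)=\sum_iy_i^3+6\mu_0(\mu_0\mu_2-\mu_1^2)-\mu_0^3,
$$

which is convex on the positive orthant once $\mu_0$ and $\mu_1$ are fixed. Thus $r=2$, and $O(m^4\ln^2R/\epsilon)$ convex programs suffice for this sum of order $m^3$ products.

Finally, consider the fractional objective

$$
f(x)=g(x)+\sum_{i=1}^p\frac{g_i(x)}{\ell_i(u_1(x),\dots,u_r(x))}. \tag{5.2}
$$

Here $g\ge0$ and $g_i>0$ are convex, the $u_j$ are continuous and concave with values in $[1,R]$ on $X$, and each $\ell_i$ is a nonzero affine function with nonnegative coefficients. Put

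$$\Phi(y,x)=g(x)+\sum_i\frac{g_i(x)}{\ell_i(y)},\qquad Z=\{(y,x)\mid x\in X,\ 1\le y_j\le u_j(x)\ \ \forall j\}.$$

Since $\Phi$ is nonincreasing in $y$, problem (P) is equivalent to minimizing (5.2), and (A) holds with $B$ the identity.

We have $|\nabla\ell_i\cdot d|\le\ell_i(y)\|d\|_y$. The first two derivatives of $1/\ell_i$ in the direction $d$ are therefore bounded in absolute value by $\|d\|_y/\ell_i$ and $2\|d\|_y^2/\ell_i$, so (B) holds with $\kappa=\sqrt2$. By Theorem 3.3, at most $(60\sqrt{r/\epsilon}\,\ln R)^r$ convex programs suffice, for any number of ratios and any positive convex numerators.
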